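# The Price of a Single Broadcast: Minimax Regret of Federated Linear Contextual Bandits with Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated bandit system must often serve clients with different preferences through one outgoing channel. The existing solution identifies clusters of similar clients and lets them take turns on the channel. It needs separated clusters and regular contexts, and it leaves open how much regret the shared channel has to cost. We determine this cost. Consider $N$ clients in $M$ unknown clusters, dimension $d$, horizon $T$, a fixed number of arms, and a broadcast of $B$ bits per round. For arbitrary context sequences, bounded mean rewards and parameters of polynomially bounded norm, the minimax regret is

$$\tilde\Theta\Big(\sqrt{dMNT}+N\sqrt T+N\sqrt{d\,\min\big\{T,\ d+d\min\{N,Md\}/B\big\}}\Big).$$

No separation or eigenvalue condition is needed. The lower bound shows that keeping one $d$-parameter model up to date can require order $d^2$ broadcast bits, even with a free uplink. The matching algorithm never forms clusters: in a large population, it broadcasts random samples from one global distribution over models. We also find the minimax regret for stochastic contexts.

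## 1 Introduction

Linear contextual bandits are a standard model for online recommendation. In their federated version, clients keep their own observations and learn jointly through a server. When all clients have the same reward parameter, they can nearly match a centralized learner while communicating rarely (Wang et al., 2020; He et al., 2022).

Real populations are heterogeneous, and a natural remedy is to learn one model for each cluster of similar clients (Gentile et al., 2014). Blaser et al. (2024) pointed out that this conflicts with the usual federated protocol, in which the server sends only one model at a time. Their algorithm, HetoFedBandit, explores uniformly, clusters the clients by pairwise tests, and serves the clusters from a queue. The queue contributes at least $dN^2$ to their regret bound, and they give no lower bound.

This leaves the basic question about the protocol unanswered: how much must heterogeneous clients lose because they share one channel? The server need not use a queue. It could send coded messages that clients decode with their own data, or small increments in place of whole models. Moreover, without separation and regular contexts the clusters may never be identifiable, so there may be nothing to put in a queue.

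In this paper we answer the question for every broadcast rate $B$, up to logarithmic factors when the number of arms is fixed. The channel costs as much as making every client learn alone for an *isolation time* of

$$t_{\rm arb}=\min\Big\{T,\ d+\frac{d\min\{N,Md\}}{B}\Big\}\qquad\text{or}\qquad t_{\rm iid}=\min\Big\{T,\ \frac{Md}{B}\Big\}\tag{1}$$

rounds, for arbitrary and stochastic contexts respectively. The second quantity is the time needed to send each cluster's model once. In a large population the first is $d$ times longer. In effect, every model has to be sent again whenever the contexts reveal a new direction, and no code avoids this.

To attain the bound with unknown clusters, the server maintains a single distribution over models and broadcasts samples from it. Each client weights the samples by its own past loss and predicts with their median. The main step of the analysis shows that a typical client's weighted distribution changes substantially only $\tilde O(d)$ times, although the population has about $Md+N$ unknowns.

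## 2 Related Work

**Federated Linear Contextual Bandits:** For homogeneous clients and changing arm sets, Wang et al. (2020), He et al. (2022) and Fan et al. (2023) exchange Gram matrices, and Yang et al. (2026) compress these by sketching. Amani et al. (2023) prove that $\Omega(d)$ bits per client are necessary with stochastic contexts. Salgia and Zhao (2023) obtain tight bit complexities, also nearly linear in $d$, for a fixed arm set. Our lower bound is quadratic in $d$, although it counts each broadcast once and does not charge the uplink. Song et al. (2018) study a different trade-off between regret and bandwidth, in which the recommended items themselves are broadcast.

**Collaborative Bandits:** Gentile et al. (2014), Liu et al. (2022) and Blaser et al. (2024) assume separated clusters and regular stochastic contexts. Ghosh et al. (2021) allow small separation but keep regularity. For a centralized learner that serves clients one after another, the reduction of Foster and Rakhlin (2020), applied to the class of all clusterings, gives the first two terms of our rate. Our contribution is the third term and an algorithm that attains all three over a limited channel.

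**Techniques:** The local screen below is SupLinUCB (Auer, 2002; Chu et al., 2011). The action rule is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Weighting pairs of a model and a subset of users comes from learning with specialists (Freund et al., 1997) and its collaborative version (Christiano, 2016). We add a mass constraint and a separate temperature, which make the weights transmissible and stable. Our exponential moment argument is in the style of Zhang (2006). For stochastic contexts we combine the model assignment rule of Ghosh et al. (2020) with the analysis of Simchi-Levi and Xu (2022). The ordering of side information in our lower bound follows the acyclic bound for index coding (Bar-Yossef et al., 2011).

## 3 Methodology

We first define the problem, then describe the algorithm and state its guarantees. A variant for stochastic contexts follows.

### 3.1 Problem Setting

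In round $t\in[T]$, client $i\in[N]$ sees a set $\mathcal A_{t,i}$ of at most $K$ arms in the unit ball of $\mathbb R^d$. It picks $x_{t,i}\in\mathcal A_{t,i}$ and observes $y_{t,i}=f_i(x_{t,i})+\eta_{t,i}$, where $f_i(x)=\langle x,\theta_i^*\rangle$. The noise variables are independent, centered and 1-sub-Gaussian. We assume $\|\theta^*_i\|\le S$, and $|f_i(x)|\le1$ for every arm offered to client $i$. The regret is

$$R_T=\mathbb E\sum_{t,i}\Big(\max_{x\in\mathcal A_{t,i}}f_i(x)-f_i(x_{t,i})\Big).$$

At the end of each round, clients may upload anything. The server then appends bits to a single public string, which has length $\lfloor Bt\rfloor$ after round $t$. Clients receive nothing else, so any addressing is part of this string.

**Assumption 1 (Clusters).** There are a map $c:[N]\to[M]$ and centers $\vartheta_1,\dots,\vartheta_M$ of norm at most $S$, all unknown, such that $\|\theta_i^*-\vartheta_{c(i)}\|\le1/\sqrt T$ for all $i$.

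**Assumption 2 (Contexts).** One of the following holds.

- *Arbitrary contexts:* the arm sets are any collection fixed before the first round.
- *Stochastic contexts:* the arm sets are independent, and those of client $i$ have a common unknown distribution, which may depend on $i$.

The centers may be arbitrarily close to each other. The parameters $2\le M\le N$, $K\ge2$, $S\ge1$, $T\ge\max\{d,3\}$ and $B>0$ are known.

The notation $\tilde O$ hides powers of $\log(KNST)$. We write $\mu(h)=\sum_\theta\mu(\theta)h(\theta)$ and $\operatorname{sig}(a)=1/(1+e^{-a})$. The function $\operatorname{kl}$ is the divergence between two Bernoulli laws, and $\operatorname{clip}$ is projection onto $[-1,1]$. Fix a $T^{-1/2}$-net $\Theta$ of the ball of radius $S$, with $|\Theta|\le(1+2S\sqrt T)^d$. Let $\bar\vartheta_k$ be the point of $\Theta$ nearest to $\vartheta_k$.

### 3.2 Algorithm: CastBandit

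Set

$$\alpha=\frac1{2M},\quad \lambda=2M+\frac Nd,\quad \Gamma=\lambda\log(T|\Theta|)+N\log(2eM)+2N,\quad \gamma=\sqrt{\frac{KNT}{\Gamma}}.$$

Then $\Gamma=\tilde O(Md+N)$ and $1\le\Gamma/\lambda=\tilde O(d)$.

Each server message will have $b=\tilde O(\min\{N,Md\})$ bits and take $\tau=\lceil b/B\rceil$ rounds to send. Time is divided into windows of $\tau$ rounds. Two copies of the algorithm alternate windows, so one copy plays while the other transmits. They share the local screen and nothing else. We describe one copy and number its own windows $w=1,2,\dots$.

**Local Screen.** The screen limits the harm that an outdated message can do. Let $l_0=\max\{1,\lceil\frac12\log_2\tau\rceil\}$ and $\beta=1+\sqrt{2\log(2KT^3)}$. For each level $l\le l_0$, a client keeps $V_l=S^{-2}I+\sum xx^\top$ and $\hat\theta_l=V_l^{-1}\sum xy$, where the sums run over its past rounds assigned to level $l$. In each round it starts with all offered arms and does the following for $l=1,\dots,l_0$.

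- If a remaining arm has $\|x\|_{V_l^{-1}}>2^{-l}$, it plays the first such arm, assigns the round to level $l$, and stops.
- Otherwise it discards the arms whose estimate $\langle x,\hat\theta_l\rangle$ is more than $2\beta2^{-l}$ below the best remaining estimate.

A round that passes all levels is *collaborative*. Put $g=4\beta/\sqrt\tau$.

If $\lceil b/B\rceil>T/d$, the clients ignore the server. They run the screen with $\tau=T/d$ and play any surviving arm in collaborative rounds.

**Arm Selection.** In a collaborative round, the client has a predictor $\hat f$ obtained from the last message, with $\hat f=0$ in window 1. Let $\hat x$ maximize $\hat f$ among the surviving arms. The client plays each other surviving arm $x$ with probability

$$p_{t,i}(x)=\frac1{K+\gamma(\hat f(\hat x)-\hat f(x))},\tag{2}$$

and plays $\hat x$ with the remaining probability.

**The Global Model.** A *state* $z=(\mu,s_1,\dots,s_N)$ consists of a distribution $\mu$ on $\Theta$ and acceptance functions $s_i:\Theta\to[0,1]$. It is *feasible* if $\mu(s_i)=\alpha$ for every $i$. In that case $Q_i=\mu s_i/\alpha$ is a distribution, namely the law of a model accepted by client $i$. Define

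$$D(z',z)=\lambda\operatorname{KL}(\mu'\|\mu)+\frac1\alpha\sum_i\sum_\theta\mu'(\theta)\operatorname{kl}\big(s'_i(\theta),s_i(\theta)\big).$$

Let $z_0$ have uniform $\mu$ and $s_i\equiv\alpha$. Let $L_{i,w}(\theta)=\sum(\langle x_{t,i},\theta\rangle-y_{t,i})^2$, summed over the collaborative rounds of client $i$ in windows $1,\dots,w$. After window $w$, the server computes the feasible state $z_w=(\mu_w,(s_{i,w})_i)$ that minimizes

$$F_w(z)=\frac18\sum_iQ_i(L_{i,w})+D(z,z_0).\tag{3}$$

Write $Q_{i,w}$ for its client distributions. Lemma 9 shows that $s_{i,w}=\operatorname{sig}(a_i-L_{i,w}/8)$ for some scalar $a_i$. A client can therefore recover its own distribution from $\mu_w$ and its own data.

**Communication Protocol for $N\ge Md$.** Clients upload the sufficient statistics $\sum xx^\top$ and $\sum xy$. The server broadcasts $J=\lceil288M\log(3KT)\rceil$ independent samples $\theta^1,\dots,\theta^J$ from $\mu_w$, which takes $b=\tilde O(Md)$ bits. Client $i$ gives sample $j$ the weight

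$$\operatorname{sig}\big(\hat a-L_{i,w}(\theta^j)/8\big),$$

choosing $\hat a$ so that the weights sum to $J\alpha$. In window $w+1$ it uses $\hat f(x)=\operatorname{clip}(\operatorname{med}(x))$, where $\operatorname{med}(x)$ is a weighted median of the numbers $\langle x,\theta^j\rangle$.

**Communication Protocol for $N<Md$.** Here it is cheaper to send each client a short correction. Client $i$ predicts with $\hat f(x)=\langle x,\phi_i\rangle$, where initially $\phi_i=0$. It also uploads its arm sets and the probabilities (2). For each collaborative round $t$ of window $w$ and each surviving arm $x$, the server computes:

- a label $v(x)$, equal to $\mathbb E_{\theta\sim Q_{i,w}}\operatorname{clip}\langle x,\theta\rangle$ rounded to the nearest multiple of $1/T$;
- a residual $r(x)=v(x)-\langle x,\phi_i\rangle$, replaced by zero if its absolute value is below $1/T$.

Let $P_{i,w}=\sum_{t,x}p_{t,i}(x)r(x)^2$ and $\rho=\tau g/\gamma$. The server selects the pair $(t,x)$ with probability $p_{t,i}(x)r(x)^2/\max\{P_{i,w},\rho\}$, and selects nothing with the remaining probability. It announces $t$, the index of $x$, and $v(x)$. For all clients together this takes $b=O(N\log(KT))$ bits. The client reconstructs $r(x)$ and sets

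$$\phi_i=\arg\min_\phi\ \frac{\|\phi\|^2}{S^2}+\sum_{n}\frac{(\langle x_n,\phi\rangle-v_n)^2}{r_n^2},\tag{4}$$

where $(x_n,v_n,r_n)$ runs over all corrections it has received.

### 3.3 Theoretical Results

This subsection concerns arbitrary contexts. We begin with the screen.

**Lemma 1 (Local Screen).** *For each client, the following holds with probability at least $1-1/T$. Its total regret in non-collaborative rounds is $\tilde O(d\sqrt\tau)$. In every collaborative round, an optimal arm survives and every surviving arm has regret at most $g$.*

The proof is in Appendix B. Next, define the error of $Q_{i,w}$ on the collaborative rounds $t$ of window $w$:

$$e_{i,w}=\sum_{t}\sum_xp_{t,i}(x)\,\mathbb E_{\theta\sim Q_{i,w}}\min\{1,\langle x,\theta-\theta_i^*\rangle^2\}.$$

The server knows $Q_{i,w}$ only after the window ends, so the client has to act on $Q_{i,w-1}$. The central lemma says that the first distribution is accurate and that the two are usually close.

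**Lemma 2 (Accuracy and Stability).** *With probability at least $1-2/T$,*

$$\sum_{i,w}e_{i,w}\le18\Gamma\qquad\text{and}\qquad\sum_{i,w}\operatorname{TV}(Q_{i,w},Q_{i,w-1})^2\le\frac{32\Gamma^2}{\lambda}.$$

When $N\ge Md$, the second bound is $\tilde O(d)$ per client. The proof is in Appendix C. Since $Q_i\le2M\mu$, a list of $\tilde O(M)$ samples serves all clients at once, in the following sense.

**Lemma 3 (Decoding).** *Let $N\ge Md$. Fix a client $i$ and a round $t$ in a window $w\ge2$. With probability at least $1-1/T$, for every $x\in\mathcal A_{t,i}$, both $\{\theta:\langle x,\theta\rangle\le\operatorname{med}(x)\}$ and $\{\theta:\langle x,\theta\rangle\ge\operatorname{med}(x)\}$ have $Q_{i,w-1}$-mass at least $1/4$.*

Appendix D proves this lemma and the resulting regret bound.

**Theorem 4 (Regret for Arbitrary Contexts).** *Under Assumption 1, CastBandit satisfies*

$$R_T=\tilde O\Big(\sqrt K\big(\sqrt{dMNT}+N\sqrt T\big)+N\sqrt{d\,t_{\rm arb}}\Big).$$

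**Remark.** The first term pays for learning $M$ models, the second for not knowing the clusters, and the third for the channel. The third depends on $K$ only logarithmically. The second replaces the separation-dependent term of Blaser et al. (2024). It can exceed their term on well-separated instances, but it is unavoidable without separation.

### 3.4 Stochastic Contexts: CastBandit-S

With stochastic contexts, a model fitted on past data remains accurate, so logarithmically many messages suffice. CastBandit-S uses epochs of length $m_w=2^w$ and no screen. Call epoch $w$ *long* if $Bm_w/2\ge M\lceil\log_2|\Theta|\rceil$, and *short* otherwise. Put $d_w=1+Md/N$ for long epochs and $d_w=\min\{d,m_w\}$ for short ones.

In epoch $w$, client $i$ applies (2) to all arms, with predictor $\hat f_{i,w}$ and parameter $\gamma_w=\sqrt{Km_w/d_w}$. Initially $\hat f_{i,1}=0$. Let $\hat L_i(\theta)$ be the client's squared loss for $\operatorname{clip}\langle\cdot,\theta\rangle$ on the first half of the epoch.

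- In a short epoch, the client minimizes $\hat L_i$ over $\Theta$.
- In a long epoch, the server finds $\theta^1,\dots,\theta^M\in\Theta$ minimizing $\sum_i\min_k\hat L_i(\theta^k)$ and broadcasts them during the second half. The client minimizes $\hat L_i$ over this list.

The clipped linear function of the minimizer is $\hat f_{i,w+1}$.

**Theorem 5 (Regret for Stochastic Contexts).** *Under Assumption 1, CastBandit-S satisfies*

$$R_T=\tilde O\Big(\sqrt K\Big(\sqrt{dMNT}+N\sqrt T+N\min\big\{t_{\rm iid},\sqrt{d\,t_{\rm iid}}\big\}\Big)\Big).$$

The proof is in Appendix E.

## 4 Lower Bounds

The following bounds allow unlimited uplink, unlimited computation and shared randomness.

**Theorem 6 (Lower Bounds).** *For every algorithm, there are instances with two arms, standard Gaussian noise and identical parameters within each cluster on which the following hold.*

*(a) For arbitrary contexts, if $S^2t_{\rm arb}\ge d^3$, then*

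$$R_T=\Omega\Big(\sqrt{dMNT}+N\sqrt T+N\sqrt{d\,t_{\rm arb}/\log(2Md)}\Big).$$

*(b) For stochastic contexts, if $S^2\max\{d,t_{\rm iid}\}\ge d^2$, then*

$$R_T=\Omega\Big(\sqrt{dMNT}+N\sqrt T+N\min\big\{t_{\rm iid},\sqrt{d\,t_{\rm iid}}\big\}\Big).$$

*For $d\ge4$, the last term of each bound also applies when the clusters are publicly known, and when $M=1$.*

Both conditions hold whenever $S\ge d$, and $S$ enters the upper bounds only through logarithms. For $S=1$ they hold when $t_{\rm arb}\ge d^3$ and $t_{\rm iid}\ge d^2$, respectively. Under these conditions, Theorems 4–6 determine the minimax regret for fixed $K$ up to logarithmic factors.

The proof is in Appendix F. In part (a), the parameter stores the endpoints of many random walks. The steps of the walks are fixed in advance, but whether step $k$ is taken is revealed only in phase $k$. A client's context contains the position of one walk before step $k$, together with its potential later steps. Choosing the better arm means guessing step $k$. A message sent earlier must be prepared for this step to be taken, and if the step is skipped, that preparation is wasted. The wasted information adds up over phases and over walks.

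We illustrate the results in three cases, with $K$ fixed.

**Case 1 – One parameter vector per round.** Let $B=\tilde\Theta(d)$ and $N\ge Md$. Up to logarithms, the isolation time is $\min\{T,M\}$ for stochastic contexts and $\min\{T,Md\}$ for arbitrary ones. Broadcasting random samples without naming any recipient is optimal in the latter case.

**Case 2 – One Gram matrix per round.** The message size of HetoFedBandit corresponds to $B=\tilde\Theta(d^2)$. Its queueing term is $dM\sum_k|C_k|^2\ge dN^2$, where $C_k$ are the clusters. At this rate our channel term is $\tilde O(N\sqrt M)$ for stochastic contexts and $\tilde O(Nd+N\sqrt{dM})$ for arbitrary ones.

**Case 3 – A slow channel.** Let $N\ge Md$ and $T\ge d^2$. The total budget $BT$ has the following thresholds, up to logarithms.

| Contexts | No gain over independent learning, $R_T\approx N\sqrt{dT}$ | No loss from the channel, $R_T\approx N\sqrt T$ |
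|---|---|---|
| Stochastic | $BT\lesssim Md$ | $BT\gtrsim Md^2$ |
| Arbitrary | $BT\lesssim Md^2$ | $BT\gtrsim Md^3$ |

## 5 Conclusion

We determined the regret that heterogeneous clients incur by sharing one broadcast channel. Identifying the clusters is unnecessary, because one global distribution over models can serve them all. The real obstacle is changing contexts, which raise the bandwidth needed in a large population by a factor of $d$.

The results are information-theoretic. Both algorithms optimize over a net of size exponential in $d$, take $M$ as input, and make no attempt to minimize the uplink. It remains to find the exact dependence on $K$, the rate when the norm conditions of Theorem 6 fail, and the rate against contexts that react to the algorithm.

## Appendix A. Technical Lemmas

**Lemma 7 (Inverse gap weighting; cf. Foster and Rakhlin, 2020).** *Let $p$ be given by (2) on at most $K$ arms, and let $\hat\Delta(x)=\hat f(\hat x)-\hat f(x)$. Then $p(\hat\Delta)\le K/\gamma$ and $1/p(x)\le K+\gamma\hat\Delta(x)$ for all $x$. For every function $f$ on these arms,*

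$$\max f-p(f)\le2K/\gamma+\gamma\,p\big((\hat f-f)^2\big).$$

*Proof.* The first two claims follow from (2), which gives $p(\hat x)\ge1/K$. Let $x^*$ maximize $f$, and put $\mathcal E=p((\hat f-f)^2)$. Then

$$f(x^*)-p(f)=p(\hat\Delta)+p(\hat f-f)+(f-\hat f)(x^*)-\hat\Delta(x^*).$$

The second term is at most $\gamma\mathcal E/2+1/(2\gamma)$. The third is at most $\gamma\mathcal E/2+1/(2\gamma p(x^*))$. Now apply the first two claims. ∎

**Lemma 8 (Exponential moment).** *Let $\delta$ be a random variable and $\eta$ an independent 1-sub-Gaussian variable. Then*

$$\mathbb E\exp\big(-\tfrac14(\delta^2-2\delta\eta)\big)\le\exp\big(-\tfrac19\mathbb E\min\{1,\delta^2\}\big).$$

*Proof.* Integrating out $\eta$ bounds the left side by $\mathbb Ee^{-\delta^2/8}$. Since $1-e^{-1/8}\ge1/9$, we have $e^{-\delta^2/8}\le1-\frac19\min\{1,\delta^2\}$. ∎

**Lemma 9 (Tilting).** *Let $z$ be a state with $\mu>0$ and $0<s_i<1$. For functions $h_i:\Theta\to\mathbb R$, put*

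$$Z(z,h)=\sum_\theta\mu(\theta)\prod_i\big(1-s_i(\theta)+s_i(\theta)e^{h_i(\theta)}\big)^{1/(\alpha\lambda)}.$$

*(i) Every feasible $z'$ satisfies $\sum_iQ_i'(h_i)-D(z',z)\le\lambda\log Z(z,h)$.*

*(ii) The minimizer of (3) has $\mu_w>0$ and $s_{i,w}=\operatorname{sig}(a_i-L_{i,w}/8)$ for some $a\in\mathbb R^N$. Every feasible $z'$ satisfies $F_w(z')=F_w(z_w)+D(z',z_w)$.*

*Proof.* Define a state $z^h$ by taking $s_i^h=s_ie^{h_i}/(1-s_i+s_ie^{h_i})$ and $\mu^h$ proportional to the summands of $Z(z,h)$. Pointwise,

$$s_i'h_i-\operatorname{kl}(s_i',s_i)=\log(1-s_i+s_ie^{h_i})-\operatorname{kl}(s_i',s_i^h).\tag{5}$$

Multiply by $\mu'/\alpha$, sum over $i$ and $\theta$, and subtract $\lambda\operatorname{KL}(\mu'\|\mu)$. This gives

$$\sum_iQ'_i(h_i)-D(z',z)=\lambda\log Z(z,h)-D(z',z^h),\tag{6}$$

which proves (i).

For (ii), take $z=z_0$ and $h_i=a_i-L_{i,w}/8$, and consider $\Psi(a)=\lambda\log Z(z_0,h)-\sum_ia_i$. This differs by a bounded amount from $\sum_i(\max\{a_i,0\}/\alpha-a_i)$, which tends to infinity with $\|a\|$. So $\Psi$ has a minimizer. There $0=\partial_i\Psi=\mu^h(s_i^h)/\alpha-1$, so $z_0^h$ is feasible. By (6), $F_w(z')=-\Psi(a)+D(z',z_0^h)$ for every feasible $z'$. Hence $z_w=z_0^h$. Shifting each $a_i$ by $\log\frac\alpha{1-\alpha}$ gives the stated form. ∎

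**Lemma 10 (Guessing a sign).** *Consider a family of uniform random signs, each guessed from some observation. If the mutual information between a sign and its observation averages at most $1/8$ nats, then the average error probability is at least $1/4$.*

*Proof.* By Pinsker's inequality, a guess based on information $I$ is correct with probability at most $\frac12+\sqrt{I/2}$. Apply Jensen's inequality. ∎

## Appendix B. Proof of Lemma 1

For each round, create an independent copy of its noise variable for each level, and use the copy of the level to which the round is assigned. This does not change the law of the process. By induction on $l$, the rounds assigned to level $l$ and the arms played in them are determined by the copies of lower levels.

Condition on those copies. At any fixed round, $\langle x,\hat\theta_l-\theta_i^*\rangle$ is then the sum of a $\|x\|_{V_l^{-1}}$-sub-Gaussian variable and a bias of size at most $\|x\|_{V_l^{-1}}$. Take a union bound over at most $KT^2$ triples of a round, an arm and a level. With probability at least $1-1/T$, all these errors are at most $\beta\|x\|_{V_l^{-1}}$.

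On this event, an optimal arm is never discarded, and an arm that passes level $l$ has regret at most $4\beta2^{-l}$. Since $2^{l_0}\ge\sqrt\tau$, this proves the claims about collaborative rounds.

A round assigned to level $l$ costs at most $8\beta2^{-l}$ and multiplies $\det V_l$ by at least $1+4^{-l}$. There are therefore at most $2\cdot4^ld\log(1+S^2T)$ such rounds. Summing over $l$ and using $2^{l_0}\le2\sqrt\tau$ bounds their total regret by $64\beta d\sqrt\tau\log(1+S^2T)$. ∎

## Appendix C. Proof of Lemma 2

Adding a constant to $L_{i,w}$ does not change $z_w$. We may therefore write $L_{i,w}=\sum_{v\le w}\ell_{i,v}$, where

$$\ell_{i,w}(\theta)=\sum_t\big(\delta_{t,i}^2-2\delta_{t,i}\eta_{t,i}\big),\qquad\delta_{t,i}=\langle x_{t,i},\theta-\theta_i^*\rangle,$$

and $t$ runs over the client's collaborative rounds in window $w$. Also put

$$\bar\ell_{i,w}(\theta)=\sum_t\sum_xp_{t,i}(x)\min\{1,\langle x,\theta-\theta_i^*\rangle^2\},$$

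so that $e_{i,w}=Q_{i,w}(\bar\ell_{i,w})$. Let $\Phi_w=F_w(z_w)$, with $\Phi_0=0$, and let $D_w=D(z_w,z_{w-1})$.

### C.1 A Potential Inequality

Let $h_i=-\ell_{i,w}/4+\bar\ell_{i,w}/9$ and $Z_w=Z(z_{w-1},h)$. Condition on everything before window $w$. The clients evolve independently during the window, because they use no new message. Applying Lemma 8 round by round gives $\mathbb Ee^{h_i(\theta)}\le1$ for each $i$ and $\theta$. Since $\alpha\lambda\ge1$, independence and Jensen's inequality give $\mathbb EZ_w\le1$. Thus $\prod_{v\le w}Z_v$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-1/T$ it never exceeds $T$.

Lemma 9(ii) gives

$$\Phi_w-\Phi_{w-1}=D_w+\tfrac18\sum_iQ_{i,w}(\ell_{i,w}),$$

and Lemma 9(i) gives

$$-\tfrac14\sum_iQ_{i,w}(\ell_{i,w})+\tfrac19\sum_ie_{i,w}-D_w\le\lambda\log Z_w.$$

Eliminate the terms containing $\ell_{i,w}$ and sum over windows. For every $w$,

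$$\sum_{v\le w}\Big(D_v+\tfrac19\sum_ie_{i,v}\Big)\le2\Phi_w+\lambda\log T.\tag{7}$$

In particular, $\Phi_w\ge-\frac\lambda2\log T$.

### C.2 Accuracy

Fix any $\theta_0\in\Theta$. Define a feasible state $z'$ as follows. The distribution $\mu'$ puts mass $1/2$ on $\theta_0$ and mass $\alpha$ on each $\bar\vartheta_k$, with masses added at coinciding points. The function $s_i'$ equals $\alpha/\mu'(\bar\vartheta_{c(i)})$ at $\bar\vartheta_{c(i)}$ and zero elsewhere. Then $Q_i'$ is the point mass at $\bar\vartheta_{c(i)}$.

Because $\mu'(s'_i)=\alpha$, the quantity $\mu'(\operatorname{kl}(s_i',\alpha))$ is at most the binary entropy of $\alpha$, which is at most $\alpha\log(e/\alpha)$. Hence

$$D(z',z_0)\le\lambda\log|\Theta|+N\log(2eM).$$

At $\theta=\bar\vartheta_{c(i)}$ we have $\delta_{t,i}^2\le4/T$. The conditional mean of $\exp(\delta_{t,i}^2-2\delta_{t,i}\eta_{t,i})$ is therefore at most $e^{12/T}$. By Ville's inequality, with probability at least $1-1/T$,

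$$\sum_iL_{i,w}(\bar\vartheta_{c(i)})\le12N+\log T\qquad\text{for all }w.$$

Assume from now on that this event and the event of C.1 both hold. Neither depends on $\theta_0$. Then

$$\Phi_w\le F_w(z')\le\Gamma-\tfrac\lambda2\log T.\tag{8}$$

Together, (7) and (8) give $\sum_{i,w}e_{i,w}\le18\Gamma$ and $\sum_wD_w\le2\Gamma$.

### C.3 Stability

We first show that no model is accepted by too many clients. Lemma 9(ii), inequality (8) and the lower bound on $\Phi_w$ give $D(z',z_w)\le\Gamma$. Taking $h_i=-\log2$ in (5) shows that $\operatorname{kl}(s',s)\ge s/2-s'$. Keep only the acceptance terms at $\theta_0$ in $D(z',z_w)$. Since $\mu'(\theta_0)\ge1/2$ and $\mu'(\theta_0)s_i'(\theta_0)\le\alpha$, we get

$$\Gamma\ge\frac1{4\alpha}\sum_is_{i,w}(\theta_0)-N.$$

As $N\le\Gamma$ and $\theta_0$ was arbitrary,

$$\sum_is_{i,w}(\theta)\le8\alpha\Gamma\qquad\text{for all }\theta\text{ and all }w\ge0.\tag{9}$$

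Recall that $\operatorname{TV}(P,Q)^2\le\sum(\sqrt P-\sqrt Q)^2\le\operatorname{KL}(P\|Q)$. Write

$$\sqrt{\mu_ws_{i,w}}-\sqrt{\mu_{w-1}s_{i,w-1}}=\sqrt{\mu_w}\big(\sqrt{s_{i,w}}-\sqrt{s_{i,w-1}}\big)+\sqrt{s_{i,w-1}}\big(\sqrt{\mu_w}-\sqrt{\mu_{w-1}}\big).$$

Square this, divide by $\alpha$, sum over $i$ and $\theta$, and use (9):

$$\sum_i\operatorname{TV}(Q_{i,w},Q_{i,w-1})^2\le\frac2\alpha\sum_i\mu_w\big(\operatorname{kl}(s_{i,w},s_{i,w-1})\big)+16\Gamma\operatorname{KL}(\mu_w\|\mu_{w-1})\le\frac{16\Gamma}\lambda D_w.$$

Summing over $w$ completes the proof. ∎

## Appendix D. Proofs of Lemma 3 and Theorem 4

### D.1 Proof of Lemma 3

Condition on the data that determine $z_{w-1}$, and drop the window index. Choose $a^+$ so that $s^+=\operatorname{sig}(a^+-L_i/8)$ satisfies $\mu(s^+)=9\alpha/8$. By Lemma 9(ii), $s^+\ge s_i$. By a Chernoff bound, $\sum_js^+(\theta^j)\ge J\alpha$ except with probability $e^{-J\alpha/144}$. In that case $\hat a\le a^+$, so the client's weights are at most $s^+(\theta^j)$.

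Fix $x\in\mathcal A_{t,i}$. Let $q$ be the least number with $Q_i(\langle x,\theta\rangle\le q)\ge1/4$, and let $E=\{\theta:\langle x,\theta\rangle<q\}$. Then

$$\mu(s^+1_E)\le\alpha Q_i(E)+\alpha/8\le3\alpha/8.$$

A second Chernoff bound gives $\sum_js^+(\theta^j)1_E(\theta^j)<J\alpha/2$, except with probability $e^{-J\alpha/72}$. The samples in $E$ then carry less than half of the client's total weight, so $\operatorname{med}(x)\ge q$. The other tail is symmetric. The total failure probability is at most $(1+2K)e^{-J\alpha/144}\le1/T$. ∎

### D.2 Proof of Theorem 4

If $\lceil b/B\rceil>T/d$, Lemma 1 gives regret $\tilde O(N\sqrt{dT})$. In this case $T=\tilde O(t_{\rm arb})$, so the theorem holds.

Otherwise $d\tau=\tilde O(t_{\rm arb})$. It suffices to show that the collaborative rounds of each copy cost

$$\tilde O\big(KNT/\gamma+\gamma\Gamma+Nd\sqrt\tau\big),\tag{10}$$

since Lemma 1 covers the other rounds. We bound the regret of each round averaged over the draw from $p_{t,i}$. The failure events of Lemmas 1–3 contribute $O(N)$ in expectation.

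**The case $N\ge Md$.** Call $(i,w)$ *stale* if $w=1$ or $\operatorname{TV}(Q_{i,w},Q_{i,w-1})>1/8$. By Lemma 2 there are at most $N+2048\Gamma^2/\lambda=\tilde O(Nd)$ stale pairs. By Lemma 1 each costs at most $\tau g=4\beta\sqrt\tau$.

For any other pair, Lemma 3 shows that $Q_{i,w}$ puts mass at least $1/8$ on each side of $\operatorname{med}(x)$. On one of the two sides, $\langle x,\theta\rangle$ is at least as far from $f_i(x)$ as $\operatorname{med}(x)$ is. Therefore

$$(\hat f(x)-f_i(x))^2\le4\min\{1,(\operatorname{med}(x)-f_i(x))^2\}\le32\,\mathbb E_{\theta\sim Q_{i,w}}\min\{1,\langle x,\theta-\theta_i^*\rangle^2\}.$$

By Lemma 7, these pairs cost at most $2KNT/\gamma+32\gamma\sum_{i,w}e_{i,w}$ in total. Lemma 2 now gives (10).

**The case $N<Md$.** Let $E_{i,w}=\sum_{t,x}p_{t,i}(x)(v(x)-f_i(x))^2$ be the error of the labels. Jensen's inequality gives $E_{i,w}\le8e_{i,w}+2\tau/T^2$. Lemma 2 and the trivial bound $\sum e_{i,w}\le NT$ then give $\mathbb E\sum_{i,w}E_{i,w}=O(\Gamma)$.

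We count the corrections sent to client $i$. Problem (4) is ridge regression on the pairs $(x_n/r_n,v_n/r_n)$, and each new pair has residual exactly one under the previous solution. Let $\omega_n$ be the squared norm of $x_n/r_n$ with respect to the inverse of the previous regularized Gram matrix. Completing the square shows that correction $n$ raises the minimum in (4) by $1/(1+\omega_n)$. It also multiplies the determinant of the Gram matrix by $1+\omega_n$.

Now use $1\le1/(1+\omega)+\log(1+\omega)$, evaluate (4) at $\theta_i^*$, and recall that $|r_n|\ge1/T$. The number of corrections is at most

$$1+\sum_n\frac{(v_n-f_i(x_n))^2}{r_n^2}+d\log(1+S^2T^3).$$

Given the history, window $w$ produces a correction with probability $\min\{1,P_{i,w}/\rho\}$. Its expected contribution to the middle sum is at most $E_{i,w}/\rho$. Hence

$$\mathbb E\sum_{i,w}\min\{1,P_{i,w}/\rho\}\le\tilde O(Nd)+O(\Gamma/\rho).\tag{11}$$

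Finally, $(\hat f-f_i)^2\le2r^2+2/T^2+2(v-f_i)^2$ on each surviving arm. By Lemmas 1 and 7 and the identity $\gamma\rho=\tau g$, window $w$ costs client $i$ at most

$$\frac{2K\tau}\gamma+2\tau g\min\{1,P_{i,w}/\rho\}+2\gamma E_{i,w}+\frac{2\gamma\tau}{T^2}.$$

Summing and applying (11) gives (10). ∎

## Appendix E. Proof of Theorem 5

**Estimation error.** For a completed epoch $w$, let $\varepsilon_{i,w}$ be the mean of $(\hat f_{i,w+1}-f_i)^2$ at an arm chosen from a fresh arm set by the rule of epoch $w$. The tuple $(\hat f_{i,w+1})_i$ minimizes the total empirical loss over a finite class $\mathcal F$. We have $|\mathcal F|\le|\Theta|^N$ in a short epoch and $|\mathcal F|\le|\Theta|^MM^N$ in a long one.

For $F\in\mathcal F$, let $\ell(F)$ be its total empirical loss minus that of $(f_i)_i$, and let $\varepsilon(F)$ be the sum of its mean squared errors. Clipped errors satisfy $\delta^2\le4\min\{1,\delta^2\}$. Conditionally on earlier epochs, Lemma 8 therefore gives $\mathbb E\exp(m_w\varepsilon(F)/72-\ell(F)/4)\le1$. Hence

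$$\mathbb E\max_{F\in\mathcal F}\big(m_w\varepsilon(F)/72-\ell(F)/4\big)\le\log|\mathcal F|.$$

The tuple given by $(\bar\vartheta_{c(i)})_i$ belongs to $\mathcal F$ and has $\mathbb E\ell\le4N$. So $m_w\mathbb E\sum_i\varepsilon_{i,w}\le72(\log|\mathcal F|+N)$. Together with $\varepsilon_{i,w}\le4$, this yields

$$m_w\,\mathbb E\sum_i\varepsilon_{i,w}=\tilde O(Nd_w).\tag{12}$$

**From error to regret.** Fix a client and drop its index. For a randomized policy $\pi$, let $\operatorname{Reg}(\pi)$ be its expected regret on a fresh arm set. Let $\widehat{\operatorname{Reg}}_w(\pi)$ be the same quantity with $\hat f_w$ in place of $f$. Define $\nu_1=2$ and

$$\nu_{w+1}=\tfrac1{12}(K/\gamma_w+\nu_w)+12\gamma_w\varepsilon_w.$$

We claim that for all $\pi$,

$$\big|\widehat{\operatorname{Reg}}_w(\pi)-\operatorname{Reg}(\pi)\big|\le\tfrac12\operatorname{Reg}(\pi)+\nu_w.\tag{13}$$

This is clear for $w=1$. Suppose it holds for $w$. By Cauchy–Schwarz and the bound on $1/p$ in Lemma 7, the values of $\pi$ under $\hat f_{w+1}$ and $f$ differ by at most

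$$\sqrt{\varepsilon_w\big(K+\gamma_w\widehat{\operatorname{Reg}}_w(\pi)\big)}\le6\gamma_w\varepsilon_w+\frac{K/\gamma_w+\widehat{\operatorname{Reg}}_w(\pi)}{24}\le\frac{\operatorname{Reg}(\pi)}{16}+\frac{\nu_{w+1}}2.$$

Apply this to the optimal policies of $f$ and of $\hat f_{w+1}$. The two optimal values then differ by at most $\nu_{w+1}/2$, and (13) follows for $w+1$.

By (13) and Lemma 7, a round of epoch $w$ costs at most $2(K/\gamma_w+\nu_w)$. The recursion for $\nu_w$ gives

$$m_{w+1}\nu_{w+1}=\tfrac16m_w\nu_w+\tfrac16m_wK/\gamma_w+24\gamma_wm_w\varepsilon_w.$$

Summing over epochs and clients and using (12), we obtain $R_T=\tilde O\big(N\sum_w\sqrt{Km_wd_w}\big)$. All epochs have $m_w\le2T$, and short epochs have $m_w=\tilde O(t_{\rm iid})$. This proves the theorem. ∎

## Appendix F. Proof of Theorem 6

It suffices to obtain each term on a separate random instance. We may fix the algorithm's random seeds and assume it is deterministic.

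All nontrivial arm sets have the form $\{x,-x\}$. We generate $Y=\langle x,\theta_i^*\rangle+\eta$ and pay $Y$ for arm $x$ and $-Y$ for arm $-x$. This has the correct law, and it makes the information in a client's rewards independent of its actions. If $\langle x,\theta_i^*\rangle=\pm\Delta$, one observation carries at most $\Delta^2/2$ nats about the parameters, and a wrong choice costs $2\Delta$.

Let $n=\lfloor N/M\rfloor$. Unused clients are placed in the first cluster. Unused clients and rounds receive the arm set $\{0\}$.

### F.1 The First Two Terms and Part (b)

Let the parameters be independent and uniform on $\{\pm\Delta e_1\}$, with $\Delta=1/(2\sqrt T)$, and always offer $\{\pm e_1\}$. All data together carry at most $1/8$ nats about any one sign. Lemma 10 gives regret $\Omega(N\sqrt T)$.

Next take $M$ known clusters of $n$ clients, with independent parameters $\vartheta_k$ uniform on $\{\pm\Delta\}^d$. Offer $\{\pm e_j\}$ with $j$ uniform and independent each time. The coordinates of $\vartheta_k$ are independent, so the informations about them sum to at most the information about $\vartheta_k$. For $\Delta=\frac12\sqrt{d/(nT)}$, the latter is at most $d/8$. Lemma 10 gives regret $\Omega(\sqrt{dMNT})$.

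Either hypothesis of the theorem implies $S^2T\ge d^2$, so these parameters are admissible. Stochastic contexts are mixtures of fixed sequences, so both bounds also apply in part (a).

For the last term of (b), use the second instance with $\Delta=\min\{1,\sqrt{d/t_{\rm iid}}\}$, which is admissible by hypothesis. Consider any of the first $\lceil t_{\rm iid}/16\rceil$ rounds. Before it, the broadcast $\Pi$ has at most $Md/16$ bits, and each client has at most $t_{\rm iid}/16$ observations. Pick one client in each cluster $k$, and let $Y_k$ be its past arm sets and observations. The pairs $(\vartheta_k,Y_k)$ are independent across $k$, so

$$\sum_kI(\vartheta_k;Y_k,\Pi)\le\sum_kI(\vartheta_k;Y_k)+\sum_kI(\vartheta_k,Y_k;\Pi)\le\frac{Md}{32}+\frac{Md}{16}.$$

By Lemma 10 the regret is $\Omega(Nt_{\rm iid}\Delta)$, as required.

### F.2 The Construction for Part (a)

Put $\tau_*=t_{\rm arb}/d\ge1$, so that $S^2\tau_*\ge d^2$. We seek regret $\Omega(Nd\sqrt{\tau_*/\log(2Md)})$.

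Two cases are immediate. If $d\le3$, the term $N\sqrt T$ suffices. If $\tau_*<600$, give all clients one parameter that is uniform on $\{\pm1/25\}^d$, and offer $\{\pm e_k\}$ in round $k\le d$. Each choice is wrong with probability $1/2$, so the regret is $Nd/25$.

In the remaining case, set

$$m=\Big\lfloor\frac{d-1}3\Big\rfloor,\quad G=M\min\{n,m\},\quad\tau=\Big\lfloor\frac{\tau_*}{600}\Big\rfloor,\quad\kappa=2\log(64mM),\quad\Delta=\frac1{\sqrt{\kappa\tau_*}}.$$

Then $m\ge d/6$ and $G\ge\min\{N,Md\}/6$. Since $\tau_*\ge2$, definition (1) gives $B\tau_*\le2\min\{N,Md\}$. Consequently

$$B\tau\le G/50,\qquad m\tau\le T,\qquad\tau\Delta^2\le1/600.\tag{14}$$

**Random walks.** Each of $M$ known clusters of $n$ clients owns $2m$ *columns*. Order all columns by cluster and then by index within the cluster. For each column $j$, draw independent uniform signs $u_1(j),\dots,u_m(j)$. Also draw independent uniform bits $\xi_1,\dots,\xi_m\in\{0,1\}$, common to all clusters. Put $U_k(j)=\sum_{l\le k}\xi_lu_l(j)$.

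The parameter of a cluster has $3m+1\le d$ coordinates and is padded with zeros:

$$\vartheta=\Delta\sqrt{3m}\,\Big(\big(U_m(j)/\sqrt m\big)_{j};\ \sqrt m;\ \xi_1,\dots,\xi_m\Big),$$

where $j$ runs over the cluster's columns. For such a column and $k\in[m]$, define

$$x_{j,k}=\frac1{\sqrt{3m}}\Big(\sqrt m\,e_j;\ -\frac{U_{k-1}(j)}{\sqrt m};\ \underbrace{0,\dots,0}_{k},-u_{k+1}(j),\dots,-u_m(j)\Big).$$

Then $\|x_{j,k}\|\le1$ and

$$\langle x_{j,k},\vartheta\rangle=\Delta\Big(U_m(j)-U_{k-1}(j)-\sum_{l>k}\xi_lu_l(j)\Big)=\Delta\,\xi_ku_k(j).\tag{15}$$

By Hoeffding's inequality, with probability at least $15/16$ every column has $U_m(j)^2\le m\kappa$. In that case $\|\vartheta\|^2\le9m^2\kappa\Delta^2\le d^2/\tau_*\le S^2$ for every cluster, so the instance is admissible.

**Schedule.** In each cluster, form $\min\{n,m\}$ groups of equal size, as large as possible. There are $G$ groups in total, containing $N'\ge N/4$ clients. There are $m$ phases of $\tau$ rounds. Throughout phase $k$, group $a$ of a cluster is offered $\{\pm x_{j,k}\}$, where $j$ is column $a+k-1$ of that cluster. Thus a client visits columns in increasing order, and different groups visit different columns in each phase.

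### F.3 Information Sent in Advance

Let $\Pi_{<k}$ be the bits broadcast before phase $k$, let $\Pi_k$ be those broadcast during it, and let $\Pi$ be all of them. Let $\eta_{<k}$ be all noise before phase $k$, and let $u(<j)$ be all signs in columns preceding $j$. Define

$$W_{j,k}=\big(\xi_{<k},\ \eta_{<k},\ u(<j),\ u_{>k}(j),\ U_{k-1}(j)\big),\qquad A_{j,k}=I\big(u_k(j);W_{j,k},\Pi_{<k}\big).$$

For a client visiting column $j$ in phase $k$, the variable $W_{j,k}$ determines its current arm set and all its earlier arm sets and observations. By (15), $\Pi_{<k}$ is a function of $(u,\xi_{<k},\eta_{<k})$. Hence $\xi_{\ge k}$ is independent of $(u,W_{j,k},\Pi_{<k})$.

We claim that

$$\sum_{j,k}A_{j,k}\le2Bm\tau.\tag{16}$$

Fix the value of $\xi$, and expand $I(u;\Pi\mid\eta)$ by the chain rule in the following order. First reveal all signs $u_l(j)$ with $\xi_l=1$. Then reveal the others column by column, with $l$ decreasing within each column.

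Consider the moment when $u_k(j)$ is revealed, where $\xi_k=0$. All earlier columns and all of $u_{>k}(j)$ are known. So is $U_{k-1}(j)$, because it involves only signs with $\xi_l=1$. The conditioning variables therefore determine $W_{j,k}$, and they are independent of $u_k(j)$. This term of the chain rule is thus at least $I(u_k(j);W_{j,k},\Pi_{<k})$, computed at the fixed value of $\xi$.

That quantity depends only on $\xi_{<k}$, and its average is $A_{j,k}$. Since $\xi_k=0$ with probability $1/2$ independently of $\xi_{<k}$, averaging over $\xi$ gives

$$\tfrac12\sum_{j,k}A_{j,k}\le I(u;\Pi\mid\xi,\eta)\le H(\Pi)\le Bm\tau.$$

This proves (16).

### F.4 Information Sent During a Phase

Pick one client from each group. Fix $k$ and condition on $\xi_k=1$, which leaves $A_{j,k}$ unchanged. For a column $j$ visited in phase $k$, let $\zeta_j\in\mathbb R^\tau$ be the noise of the chosen client during the phase, and let $Y_j=\Delta u_k(j)\mathbf 1+\zeta_j$. For other columns, let $\zeta_j$ be empty.

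Every action of the chosen client in this phase is a function of $(W_{j,k},\Pi_{<k},Y_j,\Pi_k)$. The information $I_{j,k}$ that this tuple carries about $u_k(j)$ satisfies

$$I_{j,k}\le A_{j,k}+\frac{\tau\Delta^2}2+I\big(u_k(j);\Pi_k\mid W_{j,k},\Pi_{<k},Y_j\big).$$

Put $C=(\xi_{<k},\eta_{<k},\Pi_{<k})$. By the chain rule, the last term is at most

$$I\big(u(j),\zeta_j;\Pi_k\mid C,u(<j)\big)\le I\big(u(j),\zeta_j;\Pi_k\mid C,u(<j),\zeta_{<j}\big).$$

The inequality holds because $\zeta_{<j}$ is independent of $(u,\zeta_j,C)$. Summed over $j$, the right side is at most $H(\Pi_k)$, and these entropies sum over $k$ to at most $Bm\tau$. By (14) and (16), the average of $I_{j,k}$ over the $mG$ visited pairs is therefore at most

$$\frac{3B\tau}G+\frac{\tau\Delta^2}2<\frac18.$$

By (15), when $\xi_k=1$ the better arm is $u_k(j)x_{j,k}$. Lemma 10 shows that a client then errs with average probability at least $1/4$. This holds for every choice of one client per group and every round within a phase. The expected regret is thus at least

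$$N'm\tau\cdot\tfrac12\cdot\tfrac14\cdot2\Delta=N'm\tau\Delta/4.$$

No instance in the construction has regret above $2N'm\tau\Delta$, and inadmissible instances have probability at most $1/16$. Some admissible instance therefore has regret at least

$$N'm\tau\Delta/8=\Omega\Big(Nd\sqrt{\tau_*/\log(2Md)}\Big).$$

For $d\ge4$, the arguments for the last terms of (a) and (b) use publicly known clusters and remain valid for $M=1$. ∎

## References

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

S. Amani, T. Lattimore, A. György, and L. F. Yang. Distributed contextual linear bandits with minimax optimal communication cost. *ICML*, 2023.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 2002.

Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol. Index coding with side information. *IEEE Transactions on Information Theory*, 2011.

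E. Blaser, C. Li, and H. Wang. Federated linear contextual bandits with heterogeneous clients. arXiv:2403.00116, 2024.

P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.

W. Chu, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

L. Fan, R. Zhou, C. Tian, and C. Shen. Federated linear bandits with finite adversarial actions. arXiv:2311.00973, 2023.

D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

C. Gentile, S. Li, and G. Zappella. Online clustering of bandits. *ICML*, 2014.

A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.

A. Ghosh, A. Sankararaman, and K. Ramchandran. Adaptive clustering and personalization in multi-agent stochastic linear bandits. arXiv:2106.08902, 2021.

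J. He, T. Wang, Y. Min, and Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. *NeurIPS*, 2022.

X. Liu, H. Zhao, T. Yu, S. Li, and J. C. S. Lui. Federated online clustering of bandits. *UAI*, 2022.

S. Salgia and Q. Zhao. Distributed linear bandits under communication constraints. *ICML*, 2023.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

L. Song, C. Fragouli, and D. Shah. Regret vs. bandwidth trade-off for recommendation systems. arXiv:1810.06313, 2018.

Y. Wang, J. Hu, X. Chen, and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*, 2020.

H. Yang, H. Xie, X. Liu, and D. Lian. Scaling federated linear contextual bandits via sketching. arXiv:2605.00500, 2026.

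T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 2006.
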